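\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Greedy Maximization of Gaussian Information Gain\\ without a Curvature Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the greedy algorithm for the Gaussian information gain $f(S)=\ln\det(I+K_S)$, where $K$ is any positive semidefinite matrix and all elements have unit cost. This is a standard objective for placing sensors that each make one measurement with independent Gaussian noise. For general monotone submodular functions, the greedy ratio is $1-1/e$, and no number of steps depending only on $k$ suffices to reach the value of the best $k$-element set.

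For information gain, we show that $(\log^*k+14)k$ steps always suffice, and that this is tight up to the additive constant. Thus the worst-case ratio of the greedy algorithm for reaching a target value with the fewest of $n$ sensors is $\log^*n\pm O(1)$. We also show that its worst-case ratio under a cardinality constraint lies between $2/3$ and $0.7$, and that the ratio tends to $1$ as the information per sensor grows. None of these guarantees depends on the curvature of $f$.
\end{abstract}

\section{Introduction}

Let $E$ be a set of $n$ elements, and let $K\in\bbR^{E\times E}$ be positive semidefinite. Writing $K_S$ for the principal submatrix indexed by $S$, we define the \emph{information gain}
\begin{equation}\label{eq:f}
 f(S)=\ln\det(I+K_S)\qquad(S\subseteq E).
\end{equation}
If a Gaussian signal has covariance $K$ and each sensor in $S$ reads one coordinate with independent standard Gaussian noise, then $f(S)$ is twice the mutual information between the signal and the readings. Unequal noise levels can be absorbed into $K$. We are interested in the two problems
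\[
 \text{maximize } f(S)\ \text{ subject to } |S|\le k,
 \qquad\text{and}\qquad
 \text{minimize } |S|\ \text{ subject to } f(S)\ge Q.
\]
Such problems arise in sensor placement~\cite{KG}, Gaussian process optimization~\cite{SKKS}, and maximum entropy sampling~\cite{KLQ}. The usual method for both is the greedy algorithm, which repeatedly adds an element of largest marginal gain. Since $f$ is monotone and submodular, it gives a $(1-1/e)$-approximation for the first problem~\cite{NWF}. For the second, its ratio is at most logarithmic in a ratio of marginal gains~\cite{Wol}.

The greedy algorithm tends to do better in practice than these bounds suggest. A standard explanation uses the curvature $c_f=1-\min_{s}\frac{f(E)-f(E\setminus\{s\})}{f(\{s\})}$. The greedy ratio is at least $(1-e^{-c_f})/c_f$~\cite{CC}, and some Gaussian kernels have small curvature~\cite{SKD}. These observations also motivate Yoshida's $(1-c_f/e-\epsilon)$-approximation under a knapsack constraint~\cite{Yos}, which was the starting point of this work. However, curvature says little when many candidates carry similar information. Already $n$ identical sensors of unit variance give $c_f=1-O(1/n)$.

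We show that the greedy algorithm beats the submodular bounds for every $K$. Let $S_T$ be the greedy set after $T$ steps, with arbitrary tie-breaking, and let $S_T=E$ for $T\ge n$. Let $\log^*x$ be the number of times $\ln$ must be applied to $x$ to obtain a number at most $1$.

\begin{theorem}\label{the:cover}
Let $f$ be of the form~\eqref{eq:f}.
\begin{itemize}
\item[(i)] For every $O\subseteq E$ with $|O|=k\ge1$, we have $f(S_T)\ge f(O)$ for $T=(\log^*k+14)k$.
\item[(ii)] For infinitely many $n$, there are an instance with $n$ elements and a set $O$ such that $f(S_T)<f(O)$ for all $T\le(\log^*n-2)|O|$.
\end{itemize}
Hence the worst-case ratio of the greedy algorithm for minimizing $|S|$ subject to $f(S)\ge Q$ is $\log^*n\pm O(1)$.
\end{theorem}

Part (i) loses nothing in the objective value. By comparison, submodularity only bounds the deficit after $rk$ steps by $e^{-r}f(O)$. Our second result concerns the case in which no extra elements are allowed.

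\begin{theorem}\label{the:max}
Let $f$ be of the form~\eqref{eq:f}.
\begin{itemize}
\item[(i)] For every $O\subseteq E$ with $|O|=k\ge1$, we have
\[
 f(S_k)\ge\frac23f(O)
 \qquad\text{and}\qquad
 f(O)-f(S_k)\le k+k\ln\Bigl(1+\frac{f(S_k)}{k}\Bigr).
\]
\item[(ii)] There are an instance and a set $O$ with $|O|=k$ such that $f(S_k)<0.7f(O)$.
\end{itemize}
\end{theorem}

The second inequality in (i) shows that the ratio tends to $1$ as $f(O)/k$ grows. We leave open the exact worst-case ratio within $[2/3,0.7)$.

The form~\eqref{eq:f} matters. Both the $\log^*$ bound and the ratio $2/3$ fail if $f$ is only assumed to be a monotone log-determinant function. The $\log^*$ bound also fails for the gain-per-cost greedy rule with unequal costs (Section~\ref{subsec:limits}). As applications, we obtain curvature-free guarantees for maximum entropy sampling and for adding edges to a graph to maximize its number of spanning trees.

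\subsection{Proof technique}

The classical analysis follows one number, the remaining value $f(O\cup S_j)-f(S_j)$. We follow a matrix instead, namely the covariance $\Sigma_j$ of the readings in $O$ conditioned on the readings in $S_j$. Its log-determinant is the remaining value. Its trace is bounded in terms of the next greedy gain, because the algorithm picks a sensor of largest conditional variance. Moreover, a step changes $\Sigma_j$ by a matrix of rank one.

These facts pull against each other. For the classical analysis to be tight, the eigenvalues of $\Sigma_j$ must stay nearly equal, and a large change of rank one makes them unequal. A small change can keep them nearly equal, but then the noise prevents the new reading from replacing much of the information in $O$.

To quantify this, we use a potential that behaves like the log-determinant on large eigenvalues and like the trace on small ones. We pay for part of each change in the potential by the decrease in the trace, at a price that rises over time. The result is one inequality with free parameters (Theorem~\ref{the:main}). One choice of the prices gives the ratio $2/3$. Another shows that, until $f(O)$ is reached, about $k$ steps reduce the marginal gain from $\delta$ to $O(\ln^2\delta)$. This brings the gain down to a constant in $(\log^*k+O(1))k$ steps, and a separate argument then finishes in $5k$ steps. The matching lower bound runs this process backwards, using a tensor product with one factor for every $k$ steps.

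\subsection{Related work}

For general monotone submodular functions, the ratio $1-1/e$ and a logarithmic covering ratio are best possible under standard complexity assumptions~\cite{Fei}. Curvature was introduced by Conforti and Cornu\'ejols~\cite{CC}. Sviridenko, Vondr\'ak, and Ward~\cite{SVW} obtained the ratio $1-c_f/e-\epsilon$ under a matroid constraint. Sharma, Kapoor, and Deshpande~\cite{SKD} used curvature to analyze greedy entropy maximization. Sharpness~\cite{PST} is another parameter that gives instance-dependent greedy bounds. We do not know of an earlier analysis of the greedy algorithm that improves the constant $1-1/e$, or gives a sublogarithmic covering ratio, for all functions~\eqref{eq:f}. Ohsaka~\cite{Ohs} showed that the maximization problem has no approximation scheme unless $\mathrm{P}=\mathrm{NP}$.

The closest techniques come from determinant maximization, where the guarantees are additive on the logarithmic scale. The greedy algorithm loses $O(k\ln k)$ there~\cite{CM}. Di Summa, Eisenbrand, Faenza, and Moldenhauer~\cite{DEFM} obtained a smaller loss for Khachiyan's preconditioned greedy algorithm by exploiting the limited range of its pivots. Lemma~\ref{lem:window} and our additive bound are in the same spirit. Nikolov~\cite{Nik} achieved the loss $k+o(k)$ by rounding a convex relaxation; see also~\cite{Li}. His relaxation, like our potential, treats large and small eigenvalues differently. Determinant inequalities for greedy pivots are also used in reduced basis theory~\cite{DPW}.

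Our results do not cover sensors that return several measurements at once, as in~\cite{TJP,Block}. Nor do they cover the criterion of~\cite{KSG}, which is the mutual information between the selected and the unselected locations.

\subsection{Organization}

Section~\ref{sec:pre} describes the effect of one greedy step. Section~\ref{sec:reduction} reduces the positive results to the main inequality, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:hard} constructs the hard instances, and Section~\ref{sec:applications} gives the applications.

\section{Preliminaries}\label{sec:pre}

We write $[m]=\{1,\dots,m\}$ and $f_S(U)=f(S\cup U)-f(S)$. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite.

Let $A=I+K$. For $S\subseteq E$, let $A^S$ be the Schur complement of $A_S$ in $A$, which is indexed by $E\setminus S$. We use three standard facts. Schur complements can be taken one element at a time. The inverse of $A^S$ is a principal submatrix of $A^{-1}$, so $A^S\succeq I$. Finally,
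\[
 f_S(U)=\ln\det (A^S)_U\qquad(U\subseteq E\setminus S).
\]
The diagonal entries of $A^S$ are at least $1$ and do not increase as $S$ grows. Hence $f$ is monotone and submodular.

Let $s_j$ be the element chosen in step $j$, and put
\[
 \delta_j=f(S_j)-f(S_{j-1}),\qquad q_j=\exp(\delta_j)-1 .
\]
Then $1+q_j$ is the largest diagonal entry of $A^{S_{j-1}}$, and $q_1\ge q_2\ge\dots\ge q_n\ge0$. If $q_j=0$, then $f(S_j)=f(E)$ by submodularity.

Fix a set $O$ with $|O|=k\ge1$. Let $\Sigma_j$ be the matrix $(A^{S_j})_{O\setminus S_j}$, padded with an identity block to size $k\times k$, and let $t_j=\tr(\Sigma_j-I)$. The sequence $t_j$ is nonincreasing, and
\begin{equation}\label{eq:basic}
 \Sigma_j\succeq I,\qquad
 f_{S_j}(O)=\ln\det\Sigma_j\le t_j,\qquad
 t_{j-1}\le|O\setminus S_{j-1}|\,q_j,\qquad
 t_j\le|O\setminus S_j|\,q_j .
\end{equation}

We use the following converse to eigenvalue interlacing~\cite[Section~4.3]{HJ}. If a real symmetric matrix $Y$ has eigenvalues $y_1,\dots,y_m$, and $x_1\ge y_1\ge x_2\ge\dots\ge x_m\ge y_m$, then there is a real vector $u$ such that $Y+uu^\top$ has eigenvalues $x_1,\dots,x_m$.

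\begin{lemma}\label{lem:step}
Suppose that $q_j>0$. Let $\eta_j=1$ if $s_j\notin O$, and let $\eta_j=0$ otherwise. There is a vector $u\in\bbR^k$ such that $\Sigma_{j-1}$ and $\Sigma_j+uu^\top$ have the same eigenvalues, and
\[
 \Sigma_j\succeq\eta_jI+\frac{uu^\top}{q_j}.
\]
In particular, $\|u\|^2=t_{j-1}-t_j$.
\end{lemma}
\begin{proof}
Write $q=q_j$. If $s_j\notin O$, then the submatrix of $A^{S_{j-1}}$ on $\{s_j\}\cup(O\setminus S_{j-1})$, after padding, has the form
\[
 \begin{pmatrix}1+q&\beta^\top\\ \beta&\Sigma_{j-1}\end{pmatrix}\succeq I .
\]
With $u=\beta/\sqrt{1+q}$, we have $\Sigma_j=\Sigma_{j-1}-uu^\top$. Subtracting $I$ from the displayed matrix and taking a Schur complement gives $\Sigma_{j-1}-I\succeq\beta\beta^\top/q=(1+1/q)uu^\top$, as required.

If $s_j\in O$, let $X$ and $Y$ be $\Sigma_{j-1}$ and $\Sigma_j$ without padding, of orders $m$ and $m-1$. Since $Y^{-1}$ is a principal submatrix of $X^{-1}$, Cauchy's interlacing theorem shows that their eigenvalues satisfy
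\[
 x_1\ge y_1\ge x_2\ge\dots\ge y_{m-1}\ge x_m\ge1 .
\]
We obtain $u$ by applying the converse above to $Y\oplus(1)$ and padding with zeros. Since $\det X=(1+q)\det Y$, we have $u^\top\Sigma_j^{-1}u=q$, and hence $uu^\top\preceq q\Sigma_j$.
\end{proof}

\section{Reduction}\label{sec:reduction}

This section derives part (i) of Theorems~\ref{the:cover} and~\ref{the:max} from the following inequality. The numbers $p_j$ are the prices mentioned in the introduction.

\begin{theorem}\label{the:main}
Let $T\in[n]$ with $q_T>0$. Suppose that $0\le p_1\le\dots\le p_T\le1$, that $p_jq_j\le q_T$ for all $j\in[T]$, and that
\begin{equation}\label{eq:Z}
 Z\ge1+q_T+\sum_{j=1}^{T-1}p_j(q_j-q_{j+1}).
\end{equation}
Put $\pi_j=p_j+p_j(1-p_j)/Z$. Then every set $O$ of size $k$ satisfies
\[
 f(O)\le f(S_T)+k\ln Z-\sum_{j=1}^T\ln(1+q_j\pi_j).
\]
\end{theorem}

If $p_j=p(q_j)$ for a nonincreasing function $p:[q_T,\infty)\to[0,1]$, then~\eqref{eq:Z} is implied by
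\begin{equation}\label{eq:Zint}
 Z\ge1+q_T+\int_{q_T}^\infty p(q)\,dq .
\end{equation}

\subsection{Reaching the optimal value}

We first show that the gains fall quickly as long as the greedy value is below $f(O)$.

\begin{lemma}\label{lem:window}
If $1\le a\le T\le n$ and $f(S_T)<f(O)$, then
\[
 (T-a+1-k)\,\delta_T<k\ln\min\{T,\,1+\delta_a\}.
\]
\end{lemma}
\begin{proof}
Since $f(S_T)<f(E)$, we have $q_T>0$. Let $p_j=0$ for $j<a$, and let $p_j=q_T/q_j$ for $a\le j\le T$. For $a\le j<T$, we have $p_j\le(1+q_T)/(1+q_j)$, and so
\[
 p_j(q_j-q_{j+1})\le(1+q_T)\bigl(1-\exp(\delta_{j+1}-\delta_j)\bigr)
 \le(1+q_T)\min\{1,\delta_j-\delta_{j+1}\}.
\]
Thus $Z=(1+q_T)\min\{T,1+\delta_a\}$ satisfies~\eqref{eq:Z}. For $j\ge a$, we also have $\ln(1+q_j\pi_j)\ge\ln(1+q_jp_j)=\delta_T$. Theorem~\ref{the:main} now gives
\[
 0<f(O)-f(S_T)\le k\delta_T+k\ln\min\{T,1+\delta_a\}-(T-a+1)\delta_T.\qedhere
\]
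\end{proof}

Once the gains are bounded, the greedy elements contribute enough information beyond that of $O$ to make up the deficit.

\begin{lemma}\label{lem:end}
If $q_a\le3$ and $T=a+5k\le n$, then $f(S_T)\ge f(O)$.
\end{lemma}
\begin{proof}
Let $\sigma_j=f(O\cup S_j)-f(O\cup S_{j-1})\ge0$. By~\eqref{eq:basic},
\[
 f(O)+\sum_{j=1}^T\sigma_j=f(O\cup S_T)\le f(S_T)+t_T .
\]
It therefore suffices to show that $\sum_j\sigma_j\ge t_T$. We may assume that $t_T>0$. Then $q_j\ge t_{j-1}/k\ge t_T/k>0$ for all $j\le T$.

Choose a set $J$ of $4k$ indices $j\in\{a+1,\dots,T\}$ with $s_j\notin O$. Fix $j\in J$, let $u$ be given by Lemma~\ref{lem:step}, and write $q=q_j$ and $\Delta=t_{j-1}-t_j$. From $\Sigma_j\succeq I+uu^\top/q$, we get $u^\top\Sigma_j^{-1}u\le q\Delta/(q+\Delta)$. Hence
\[
 \sigma_j=\delta_j+\ln\frac{\det\Sigma_j}{\det\Sigma_{j-1}}
 =\ln\frac{1+q}{1+u^\top\Sigma_j^{-1}u}
 \ge\ln\Bigl(1+\frac{q^2}{q+(1+q)\Delta}\Bigr).
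\]
We now use $1/\ln(1+x)\le1/2+1/x$ for $x>0$, then $q\le3$, and then $q\ge t_{j-1}/k$:
\[
 \frac1{\sigma_j}\le\frac12+\frac1q+\frac{(1+q)\Delta}{q^2}
 \le\frac5{2q}+\frac{4\Delta}{q^2}
 \le\frac{5k}{2t_T}+4k^2\Bigl(\frac1{t_j}-\frac1{t_{j-1}}\Bigr).
\]
Summing gives $\sum_{j\in J}1/\sigma_j\le14k^2/t_T$. By the Cauchy--Schwarz inequality,
\[
 \sum_{j\in J}\sigma_j\ge\frac{(4k)^2}{14k^2/t_T}\ge t_T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:cover}(i)]
Let $T^*=(\log^*k+14)k$, and suppose that $f(S_{T^*})<f(O)$. Then $T^*<n$, and Lemma~\ref{lem:window} applies to every $T\le T^*$.

Put $z_0=k$ and $a_0=2k$. As long as $z_i\ge10$, define
\[
 z_{i+1}=\ln z_i,\qquad a_{i+1}=a_i+k-1+\Bigl\lceil\frac{k}{3z_{i+1}}\Bigr\rceil .
\]
Let $r$ be the first index with $z_r<10$, so that $r\le\log^*k$. If $r\ge1$, then $z_r>2$ and $z_{i-1}\ge2z_i$ for $i\in[r]$. Thus $\sum_{i=1}^r1/z_i\le1$, and $a_r\le(r+3)k$.

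We claim that $\delta_{a_i}\le9z_i^2$ for $0\le i\le r$. For $i=0$, Lemma~\ref{lem:window} with $a=1$ and $T=2k$ gives $\delta_{2k}<\ln(2k)\le9k^2$. For the induction step, apply the lemma with $a=a_i$ and $T=a_{i+1}$. Since $1+9z^2\le z^3$ for $z\ge10$, we obtain
\[
 \delta_{a_{i+1}}<3z_{i+1}\ln(1+9z_i^2)\le9z_{i+1}^2 .
\]

In particular, $\delta_{a_r}\le900$. When $T=a+2k-1$, Lemma~\ref{lem:window} gives $\delta_T<\ln(1+\delta_a)$. Three such applications bring the gain below $\ln901<7$, then below $\ln8<3$, and then below $\ln4$. Hence $q_a\le3$ for some $a\le(r+9)k$. Since $a+5k\le T^*$, Lemma~\ref{lem:end} yields a contradiction.
\end{proof}

\subsection{The value after $k$ steps}

The ratio $2/3$ rests on the following calculation.

\begin{lemma}\label{lem:integral}
Let $b>1$, $Z=b^3$, and $\phi(v)=\dfrac{Z-v}{v(v^2-1)}$. Then
\[
 \int_b^Z2v\,\phi(v)\bigl(Z+\phi(v)\bigr)\,dv\le(Z+1)(Z-b^2).
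\]
\end{lemma}
\begin{proof}
Partial fractions give
\[
 2v\,\phi(Z+\phi)=\frac{2Z(Z-v)}{v(v+1)}+\frac{(Z-1)^2}{2(v-1)^2}-\frac{(Z+1)^2}{2(v+1)^2}.
\]
The last two terms integrate to $\frac12(Z-1)(b^2+b)-\frac12(Z+1)(b^2-b)=b^4-b^2$. For the first term, note that $(v+1)/\sqrt v$ increases for $v\ge1$. Its integral is therefore at most
\[
 \frac{Z\sqrt b}{b+1}\int_b^Z\frac{2(Z-v)}{v^{3/2}}\,dv
 =\frac{4Zb(b-1)^2}{b+1}\le Z(b-1)^2(b+1).
\]
Finally, $Z(b-1)^2(b+1)+b^4-b^2=(b^3+1)(b^3-b^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:max}(i)]
We may assume that $q_k>0$, as otherwise $f(S_k)=f(E)$. We apply Theorem~\ref{the:main} twice with $T=k$.

For the first inequality, let $b=\sqrt{1+q_k}$ and $Z=b^3$. For $q\ge q_k$, put $v=\sqrt{1+q}$ and define
\[
 \phi=\frac{\max\{Z/v-1,\,0\}}{q},\qquad p(q)=\frac{\phi(Z+\phi)}{Z+1}.
\]
Both are nonincreasing in $q$. Moreover, $p\le\phi\le1$ and $q\phi\le b^2-1=q_k$. Since $dq=2v\,dv$, Lemma~\ref{lem:integral} gives $\int_{q_k}^\infty p\,dq\le Z-b^2$, which is~\eqref{eq:Zint}. Next,
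\[
 p+\frac{p(1-p)}Z\ge p\cdot\frac{Z+1-\phi}{Z}
 =\phi\cdot\frac{Z(Z+1)+\phi(1-\phi)}{Z(Z+1)}\ge\phi .
\]
Hence $1+q_j\pi_j\ge Z/\sqrt{1+q_j}$, and Theorem~\ref{the:main} gives
\[
 f(O)\le f(S_k)+k\ln Z-\sum_{j=1}^k\Bigl(\ln Z-\frac{\delta_j}2\Bigr)=\frac32f(S_k).
\]

For the second inequality, let $\epsilon>0$, $p(q)=(q_k/q)^{1+\epsilon}$, and $Z=(1+q_k)(1+1/\epsilon)$. We have $qp(q)\le q_k$, and the integral of $p$ is $q_k/\epsilon$, so~\eqref{eq:Zint} holds. Observe that $(1+\epsilon)\ln q_k=\ln(q_jp_j)+\epsilon\ln q_j$. By the convexity of $x\mapsto\ln(1+\exp(x))$,
\[
 \ln(1+q_jp_j)\ge(1+\epsilon)\delta_k-\epsilon\delta_j\ge\delta_k-\epsilon\delta_j .
\]
Theorem~\ref{the:main} gives $f(O)\le(1+\epsilon)f(S_k)+k\ln(1+1/\epsilon)$, and we take $\epsilon=k/f(S_k)$.
\end{proof}

\section{Proof of Theorem~\ref{the:main}}\label{sec:proof}

\subsection{The potential}

Fix $Z\ge1$. We call a symmetric $k\times k$ matrix $\Gamma$ \emph{admissible} if $0\prec\Gamma\preceq I/Z$. For a positive definite matrix $\Sigma$, define
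\[
 \Psi(\Sigma)=\inf_{\Gamma\text{ admissible}}\bigl(\tr(\Gamma\Sigma)-\ln\det\Gamma-k\bigr).
\]
The admissible matrices are closed under orthogonal conjugation, so $\Psi(\Sigma)$ depends only on the eigenvalues of $\Sigma$. We also have
\begin{equation}\label{eq:sandwich}
 \ln\det\Sigma\le\Psi(\Sigma)\le\frac{\tr\Sigma}{Z}+k\ln Z-k .
\end{equation}
For the lower bound, apply $\ln x\le x-1$ to the eigenvalues of $\Gamma^{1/2}\Sigma\Gamma^{1/2}$. For the upper bound, take $\Gamma=I/Z$.

\subsection{A change of rank one}

\begin{lemma}\label{lem:rank-one}
Let $q>0$ and $\eta\in\{0,1\}$, and let $\Sigma$ be positive definite with $\Sigma\succeq\eta I+uu^\top/q$. For every $p\in[0,1]$,
\[
 \Psi(\Sigma+uu^\top)-\Psi(\Sigma)
 \le\frac pZ\|u\|^2+\ln(1+q)-\ln\Bigl(1+q\Bigl(p+\eta\,\frac{p(1-p)}Z\Bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Put $c=p/Z$ and $\omega=q/(1+q)$. The right-hand side equals $c\|u\|^2+L$, where
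\[
 L=-\ln\bigl(1-\omega(1-p)(1-\eta c)\bigr)\ge0 .
\]
We may assume that $u\ne0$. Given an admissible $\Gamma$, we find an admissible $\Gamma'$ whose objective value for $\Sigma+uu^\top$ exceeds that of $\Gamma$ for $\Sigma$ by at most $c\|u\|^2+L$.

Let $\alpha=u^\top\Gamma u$ and $\gamma=\alpha/\|u\|^2\le1/Z$. If $\gamma\le c$, we take $\Gamma'=\Gamma$, and the increase is $\alpha\le c\|u\|^2$. Otherwise, we set
\[
 \kappa=\omega\Bigl(1-\frac c\gamma\Bigr)\in(0,1),\qquad
 \Gamma'=\Gamma-\frac\kappa\alpha\,\Gamma uu^\top\Gamma .
\]
Then $(1-\kappa)\Gamma\preceq\Gamma'\preceq\Gamma$, so $\Gamma'$ is admissible, and $\det\Gamma'=(1-\kappa)\det\Gamma$. The assumption on $\Sigma$ and the Cauchy--Schwarz inequality give
\[
 u^\top\Gamma\Sigma\Gamma u\ge\eta\|\Gamma u\|^2+\frac{\alpha^2}q\ge\eta\gamma\alpha+\frac{\alpha^2}q .
\]
Thus the increase in the objective value is
\begin{align*}
 (1-\kappa)\alpha-\frac\kappa\alpha\,u^\top\Gamma\Sigma\Gamma u-\ln(1-\kappa)
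 &\le\alpha\Bigl(1-\frac\kappa\omega\Bigr)-\eta\kappa\gamma-\ln(1-\kappa)\\
 &=c\|u\|^2-\ln\bigl((1-\kappa)\exp(\eta\kappa\gamma)\bigr).
\end{align*}
Since $\omega\le1$, we have $\gamma(1-\kappa)\ge c$. Since $\gamma\le1/Z$, we have $\kappa\le\omega(1-p)$. Therefore
\[
 (1-\kappa)\exp(\eta\kappa\gamma)\ge1-\kappa+\eta\kappa\gamma(1-\kappa)
 \ge1-\kappa(1-\eta c)\ge\exp(-L).\qedhere
\]
\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Let $H=\{j\in[T]:s_j\in O\}$. For $j\in[T]\setminus H$, Lemmas~\ref{lem:step} and~\ref{lem:rank-one} give
\[
 \Psi(\Sigma_{j-1})-\Psi(\Sigma_j)\le\frac{p_j}Z(t_{j-1}-t_j)+\delta_j-\ln(1+q_j\pi_j).
\]
For $j\in H$, they give the same bound with $p_j$ in place of $\pi_j$. This is larger by at most $q_j(\pi_j-p_j)\le q_T(1-p_j)/Z$. We sum over $j$, use $f(O)=\ln\det\Sigma_0$, and apply~\eqref{eq:sandwich} to $\Sigma_0$ and $\Sigma_T$. This yields
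\begin{equation}\label{eq:sum}
 f(O)\le f(S_T)+k\ln Z-\sum_{j=1}^T\ln(1+q_j\pi_j)+\frac RZ-k,
\end{equation}
where
\[
 R=k+t_T+\sum_{j=1}^Tp_j(t_{j-1}-t_j)+q_T\sum_{j\in H}(1-p_j).
\]

It remains to show that $R\le kZ$. Put $p_0=0$, $p_{T+1}=1$, and $\bar q_j=q_{\min\{j,T\}}$. By~\eqref{eq:basic}, we have $t_{j-1}\le k\bar q_j-|O\cap S_{j-1}|\,q_T$ for all $j\in[T+1]$. Summation by parts gives
\begin{align*}
 t_T+\sum_{j=1}^Tp_j(t_{j-1}-t_j)
 &=\sum_{j=1}^{T+1}(p_j-p_{j-1})\,t_{j-1}\\
 &\le k\sum_{j=1}^{T+1}(p_j-p_{j-1})\,\bar q_j-q_T\sum_{j\in H}(1-p_j).
\end{align*}
The first sum in the last line equals $q_T+\sum_{j<T}p_j(q_j-q_{j+1})$, which is at most $Z-1$ by~\eqref{eq:Z}. Hence $R\le kZ$, and the theorem follows from~\eqref{eq:sum}.
\end{proof}

\section{Hard Instances}\label{sec:hard}

We specify an instance by a family of vectors, and we let $K$ be their Gram matrix. With $P_S=I+\sum_{v\in S}vv^\top$, we then have $f(S)=\ln\det P_S$. The gain of an unchosen vector $v$ is $\ln(1+v^\top P_S^{-1}v)$. We call $v^\top P_S^{-1}v$ its \emph{variance}; it does not increase as $S$ grows.

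We write $\bone_i$ for the $i$-th unit vector. When $m$ is a power of two, $h_1,\dots,h_m$ denotes an orthonormal Hadamard basis of $\bbR^m$. Its entries are $\pm1/\sqrt m$, so $h_i^\top Dh_i=\tr(D)/m$ for every diagonal matrix $D$.

\subsection{The iterated logarithm is necessary}

\begin{proof}[Proof of Theorem~\ref{the:cover}(ii)]
Fix $r\ge2$. Let $m_r=4$, and let $m_{l-1}=m_l2^{m_l}$ for $l=r,\dots,2$. For $l\in[r]$ and $s\in[m_l]$, put
\[
 q_{l,s}=m_l2^{m_l-s-1}.
\]
Then $q_{l,s}\ge m_l/2$ and $\sum_{s'\ge s}q_{l,s'}<2q_{l,s}$. Also, $q_{l+1,1}=m_l/4$ for $l<r$.

We work in $\bbR^{m_1}\otimes\dots\otimes\bbR^{m_r}$, which has dimension $k=m_1\cdots m_r$. Define
\[
 D_l=\diag(1+q_{l,1},\dots,1+q_{l,m_l}),\qquad
 P_l=D_1\otimes\dots\otimes D_l\otimes I\otimes\dots\otimes I,
\]
with $P_0=I$. The instance has $r+1$ \emph{layers} of $k$ vectors each, indexed by $(i_1,\dots,i_r)\in\prod_l[m_l]$. Layer $l\in[r]$ consists of the vectors
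\[
 \sqrt{q_{l,i_l}}\;P_{l-1}^{1/2}\bigl(h_{i_1}\otimes\dots\otimes h_{i_{l-1}}\otimes\bone_{i_l}\otimes h_{i_{l+1}}\otimes\dots\otimes h_{i_r}\bigr).
\]
Those with $i_l=s$ form \emph{stage} $s$ of the layer. Layer $r+1$ is the set $O$ of vectors $P_r^{1/2}(h_{i_1}\otimes\dots\otimes h_{i_r})$.

Suppose that $S$ consists of layers $1,\dots,l-1$ and stages $1,\dots,s-1$ of layer $l$. Summing outer products shows that $P_S$ is obtained from $P_l$ by replacing the entries of $D_l$ in positions $s,\dots,m_l$ by $1$. In particular, $P_S=P_l$ once layer $l$ is complete. We need two further observations.
\begin{itemize}
\item[(a)] The vectors of layer $l$ become orthogonal after multiplication by $P_{l-1}^{-1/2}$. So if the chosen set consists of layers $1,\dots,l-1$ and part of layer $l$, then each unchosen vector in stage $s$ of layer $l$ has variance exactly $q_{l,s}$.
\item[(b)] Let $v$ belong to a layer after $l$, and let $S$ be as above. The variance of $v$ factors over the tensor product, and $P_S$ and $P_l$ differ only in the $l$-th factor. Hence
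\[
 v^\top P_S^{-1}v=\Bigl(1+\frac1{m_l}\sum_{s'\ge s}q_{l,s'}\Bigr)\,v^\top P_l^{-1}v .
\]
\end{itemize}

We claim that $v^\top P_l^{-1}v\le m_l/4$ for every $l\in[r]$ and every $v$ in a layer after $l$. For $l=r$, both sides equal $1$. If the claim holds for $l$, then (b) gives
\begin{equation}\label{eq:dominate}
 v^\top P_S^{-1}v<\frac{m_l}4+\frac{q_{l,s}}2\le q_{l,s}.
\end{equation}
For $l\ge2$, taking $s=1$ and using (a) and $q_{l,1}=m_{l-1}/4$ proves the claim for $l-1$.

By (a) and~\eqref{eq:dominate}, the greedy algorithm takes layers $1,\dots,r$ in order, stage by stage, however it breaks ties. Consequently,
\[
 f(S_{rk})=\ln\det P_r<\ln\det(I+P_r)=f(O).
\]

Finally, we bound $n=(r+1)k$. We have $m_{r-1}=64$, $\log^*64=3$, and $m2^m\le\exp(m)$ for $m\ge64$. Thus $\log^*m_1\le r+1$. Since $m_{l-1}\ge m_l^2$, we have $k\le m_1^2$, and so $n\le m_1^3\le\exp(m_1)$. Hence $r\ge\log^*n-2$.
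\end{proof}

Padding these instances with zero vectors gives the ratio $\log^*n-O(1)$ for every $n$. Together with part (i), this proves the last sentence of Theorem~\ref{the:cover}.

\subsection{An instance with ratio below $0.7$}

\begin{proof}[Proof of Theorem~\ref{the:max}(ii)]
Let $k$ be a large power of two. For $j\in[k]$, put
\[
 x_j=0.15+0.45\,j/k,\qquad q_j=x_j^{-2},\qquad \mu_j=0.9/x_j,\qquad \lambda_j=\mu_j(1+q_j).
\]
The instance consists of the vectors $g_j=\sqrt{q_j}\,\bone_j$ for $j\in[k]$ and the set $O$ of vectors $\diag(\lambda)^{1/2}h_i$ for $i\in[k]$. After $g_1,\dots,g_{j-1}$ have been chosen, each remaining $g_i$ has variance $q_i$, and each vector of $O$ has variance
\[
 \frac1k\sum_{i=1}^k\mu_i+\frac1k\sum_{i=j}^k\mu_iq_i
 =\int_{0.15}^{0.6}\frac{2\,dx}x+\int_{x_j}^{0.6}\frac{2\,dx}{x^3}+O(1/k)
 =q_j+\ln16-\frac{25}9+O(1/k).
\]
The error is uniform in $j$, and $\ln16<25/9$. For large $k$, the greedy algorithm therefore chooses $g_1,\dots,g_k$.

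We have $f(S_k)=\sum_j\ln(1+q_j)$ and $f(O)=\sum_j\ln(1+\lambda_j)$. As $k\to\infty$,
\[
 \frac{f(S_k)}k\to\frac1{0.45}\Bigl[x\ln(1+x^{-2})+2\arctan x\Bigr]_{0.15}^{0.6}<2.25 .
\]
Further, $\ln(1+\lambda_j)-\ln(1+q_j)=\ln\mu_j+\ln(1+1/\lambda_j)$, and $\ln(1+1/\lambda_j)\ge1/(1+\lambda_j)\ge x_j^3/1.44$. Hence
\[
 \lim_{k\to\infty}\frac{f(O)-f(S_k)}k
 \ge\frac1{0.45}\int_{0.15}^{0.6}\Bigl(\ln\frac{0.9}x+\frac{x^3}{1.44}\Bigr)dx>0.943+0.049>0.99 .
\]
For large $k$, the ratio is below $2.25/3.24<0.7$.
\end{proof}

\subsection{The role of the assumptions}\label{subsec:limits}

The function $\ln\det A_S$ is submodular for every positive definite $A$, and it can be monotone without $A\succeq I$. For this larger class, the classical analysis cannot be improved.

\begin{proposition}
For all $k\ge2$, $T\ge1$, and $\epsilon>0$, there are a positive definite matrix $A$ and a set $O$ of size $k$ such that $F(S)=\ln\det A_S$ is monotone, $F(O)>0$, and the greedy algorithm for $F$ satisfies $F(S_T)\le\bigl(1-(1-1/k)^T+\epsilon\bigr)F(O)$.
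\end{proposition}
\begin{proof}
We embed the standard tight coverage instance. Let $E=\{g_1,\dots,g_T\}\cup O$ and $\rho=1-1/k$. For $j\in[T]$ and $o\in O$, put $d(g_j)=\rho^{j-1}/k+\epsilon/(2T)$, $d(o)=1/k$, and $W_{g_j,o}=W_{o,g_j}=\rho^{(j-1)/2}/k$. All other entries of $W$ are zero. Define
\[
 G(S)=\sum_{s\in S}d(s)-\tfrac12\tr\bigl((W_S)^2\bigr).
\]
All marginal gains of $G$ are positive. After $g_1,\dots,g_{j-1}$ have been chosen, each $o\in O$ has gain $\rho^{j-1}/k$, so $g_j$ is the unique greedy choice. Thus $G(S_T)=1-\rho^T+\epsilon/2$, whereas $G(O)=1$.

For $A=I+\xi W+\xi^2\diag(d)$, we have $\ln\det A_S=\xi^2G(S)+O(\xi^3)$. For small $\xi>0$, the matrix $A$ is positive definite, and the strict inequalities above carry over to $F$.
\end{proof}

Unit costs are also needed in Theorem~\ref{the:cover}. Take one-dimensional vectors $v_1,\dots,v_n$ with costs $1+j/n$ and $\ln v_j^2=L(1-\xi^j)$, where $\xi=1/(3n)$. As $L\to\infty$, the gain of $v_i$ after $v_1,\dots,v_{j-1}$ is $L(\xi^{j-1}-\xi^i)+o(L)$ for $i\ge j$. The gain per cost is then largest for $i=j$. To reach the value $f(\{v_n\})$, the gain-per-cost rule buys all $n$ vectors and pays at least $n$, although cost $2$ suffices.

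\section{Maximum Entropy Sampling and Spanning Trees}\label{sec:applications}

In maximum entropy sampling, we are given a positive definite covariance matrix $C$, and we seek a set $S$ of size $k$ that maximizes $\ln\det C_S$. The greedy algorithm for this problem is Cholesky factorization with diagonal pivoting.

\begin{corollary}
If $C\succeq\lambda I$ with $\lambda>0$, then every set $O$ of size $k$ satisfies
\[
 \ln\det C_{S_k}\ge\frac23\ln\det C_O+\frac k3\ln\lambda .
\]
If $C\succeq I$, then the greedy algorithm is a $2/3$-approximation, and $\det C_{S_T}\ge\det C_O$ for $T=(\log^*k+14)k$.
\end{corollary}
\begin{proof}
For $K=C/\lambda-I$, we have $f(S)=\ln\det C_S-|S|\ln\lambda$, and the greedy choices are the same for both objectives. The inequality follows from Theorem~\ref{the:max}. For the remaining claims, take $\lambda=1$ and use Theorem~\ref{the:cover} as well.
\end{proof}

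Next, let $G$ be a connected graph, let $E$ be a set of candidate edges on its vertices, and let $\tau$ count spanning trees. The greedy algorithm for maximizing $\tau(G+S)$ repeatedly adds a candidate whose endpoints have the largest effective resistance. It is known to achieve a $1-1/e$ fraction of the best possible increase in $\ln\tau$; see, e.g.,~\cite{LPYZ}.

\begin{corollary}
For every set $O$ of $k$ candidate edges,
\[
 \frac{\tau(G+S_k)}{\tau(G)}\ge\Bigl(\frac{\tau(G+O)}{\tau(G)}\Bigr)^{2/3},
\]
and $\tau(G+S_T)\ge\tau(G+O)$ for $T=(\log^*k+14)k$.
\end{corollary}
\begin{proof}
Let $L$ be the Laplacian of $G$ with the row and column of one vertex deleted. For $s\in E$, let $b_s$ be the signed incidence vector of $s$ with the same coordinate deleted. By the matrix-tree theorem, $\tau(G+S)/\tau(G)=\det(I+K_S)$, where $K$ is the Gram matrix of the vectors $L^{-1/2}b_s$. Now apply Theorems~\ref{the:cover} and~\ref{the:max}.
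\end{proof}

\end{document}
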